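# The Size of Augmented Krylov Bases for Value Functions on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented Krylov basis combines a fixed subspace with Krylov vectors generated by the reward. We determine how many vectors it needs, in the worst case over graphs and discount factors, to approximate every value function within a fixed relative error. The setting is the uniformly random policy on a strongly connected graph with N edges, with error measured in the stationary quadratic norm. The answer is Θ(N^{1/2}) for undirected graphs, Θ(N^{3/5}) for Eulerian directed graphs, and Θ(N/log N) for general directed graphs. The lower bounds hold for every reward-independent augmenting subspace. Eigenvectors of the transition matrix attain the undirected bound, but on some Eulerian graphs augmentation by eigenvectors requires Ω(N) vectors in total. The exponent 3/5 comes from an inequality showing that the resolvent of an unweighted Eulerian graph has a small skew-symmetric part.

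## 1 Introduction

Linear value function approximation represents the value function of a Markov decision process (MDP) in a small basis. Petrik [2007] proposed building the basis from eigenvectors of the transition matrix P together with the Krylov vectors r, Pr, P²r, … of the reward r. His error bound depends on the discount factor, the spectrum, and the conditioning of the eigenvectors. It leaves open how small such a basis can be, how to divide it between the two kinds of vectors, and whether eigenvectors are the right vectors to add.

We answer these questions, in the worst case, for the kind of process used in his experiments: a deterministic MDP under the uniformly random policy. This is a random walk on a directed graph whose N edges are the state–action pairs. We assume that the graph is strongly connected, and we measure error in the stationary quadratic norm. For any fixed relative error below one, the worst-case number of vectors over all graphs and discount factors is as follows.

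| Graphs | Best reward-independent augmentation | Augmentation by eigenvectors of P |
|---|---|---|
| Undirected | Θ(N^{1/2}) | Θ(N^{1/2}) |
| Eulerian | Θ(N^{3/5}) | Θ(N) |
| General | Θ(N/log N) | Θ(N) |

On undirected graphs, then, no other fixed subspace improves the worst case of Petrik's method by more than a constant factor. On Eulerian graphs, which include all graphs with doubly stochastic P and constant out-degree, the best possible improvement is of order N^{2/5}. It is achieved by singular vectors of a polynomial in P.

Section 2 defines the problem and reviews earlier work. Section 3 analyzes the resolvent, and Section 4 derives the upper bounds. Section 5 constructs graphs that match them, and Section 6 discusses the scope of the results.

## 2 Augmented Krylov Bases

Graphs are finite and strongly connected, and may have loops and parallel edges. We write n for the number of states and deg(x) for the out-degree of x. The walk follows a uniformly random outgoing edge and has stationary distribution π. A graph is *Eulerian* if in-degree equals out-degree at every state, in which case π(x) = deg(x)/N. It is *undirected* if there are always as many edges from x to y as from y to x.

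Norms, adjoints and singular values σ₁ ≥ σ₂ ≥ … refer to ℓ²(π), in which ‖P‖ ≤ 1. Singular values beyond the dimension are zero. The Frobenius norm is ‖·‖_F, and Im M = (M − M\*)/(2i). For a discount γ ∈ (0,1), put

$$A=I-\gamma P,\qquad G=A^{-1},\qquad \mathcal K_m(r)=\operatorname{span}\{r,Pr,\dots,P^{m-1}r\}.$$

The value function is v = Gr.

Let U be a real subspace of dimension k, which may depend on P and γ in any way. We call (U, m) an **ε-accurate basis of size k + m** if for every reward r some ṽ ∈ U + 𝒦_m(r) satisfies ‖v − ṽ‖ ≤ ε‖v‖. Let 𝒫_m be the set of real polynomials of degree at most m with p(0) = 1. Since r = Av, the condition is equivalent to

$$\min_{p\in\mathcal P_m}\operatorname{dist}(p(A)v,U)\le\varepsilon\|v\|\qquad\text{for all }v. \tag{2.1}$$

Requiring the Bellman residual bound ‖r − Aṽ‖ ≤ ε‖r‖ instead gives (2.1) with AU in place of U. All our bounds therefore hold for that criterion too.

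Augmented Krylov methods for linear systems were analyzed by Saad [1997]; see also [Gaul et al., 2013]. For value functions, Krylov bases coincide with Bellman error bases [Parr et al., 2008], and Giorgi et al. [2026] bound the error of Laplacian bases without assuming symmetric transitions. The closest lower bounds concern the number of matrix–vector products needed to solve a linear system. They are stated in terms of the condition number [Dereziński et al., 2026] or the location of the spectrum [Chen et al., 2026]. In our problem the matrix is known, U may be the result of unlimited computation, and the matrix must come from a graph of a given size.

The undirected upper bound follows from familiar ideas: counting small Laplacian eigenvalues [Lyons and Oveis Gharan, 2018] and treating them separately from the rest [Axelsson and Lindskog, 1986]. We include it for comparison. Eulerian walks obey worst-case mixing bounds like those of undirected walks [Boczkowski et al., 2018], but such bounds do not provide Chebyshev acceleration. We are not aware of earlier versions of the directed upper bounds or of the lower bounds proved here.

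## 3 Analysis

We first show that few directions relax slowly. We then show that on Eulerian graphs, outside a small subspace, A has enough symmetry to allow partial acceleration.

### 3.1 Slow Directions

The following is a standard partition and path argument.

**Lemma 3.1.** *Let s ≥ 1 and κ = ⌊1 + N/s⌋. Put T = 2s² if the graph is Eulerian, and T = 2s²2^s in general. There is a real subspace of codimension at most κ on which ⟨f, Af⟩ ≥ ‖f‖²/T. In particular, σ_{κ+1}(G) ≤ T.*

*Proof.* Take a spanning tree directed towards a root. While the remaining tree has total degree at least s, choose a lowest state whose remaining subtree has total degree at least s. Mark it and delete that subtree. Finally, mark the root. At most κ states are marked, and removing them splits the tree into components of total degree less than s.

Let f vanish at the marked states. For an edge e from x to y, put w(e) = π(x)/deg(x) and ∇_e f = f(x) − f(y). By stationarity,

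$$\langle f,(I-P)f\rangle=\tfrac12\sum_e w(e)(\nabla_ef)^2 .$$

The tree path from x to the first marked state has fewer than s edges. Thus f(x)² ≤ s Σ(∇_e f)², summed along this path.

All states whose paths use a given edge e lie in one component. In the Eulerian case their total mass is at most s/N = s·w(e). In general, each such state x satisfies w(e) ≥ 2^{−s}π(x), because the product of the degrees along its path is at most 2^s. Their total mass is then at most s2^s w(e).

Summing gives ‖f‖² ≤ T⟨f, (I − P)f⟩. The first claim follows since A = (1 − γ)I + γ(I − P) and T ≥ 1. It implies ‖Af‖ ≥ ‖f‖/T on the subspace, which gives the second. □

### 3.2 The Skew Part of the Resolvent

On an undirected cycle with γ close to one, σ_j(G) has order (N/j)² for 2 ≤ j ≤ n. The skew part of an Eulerian resolvent is always much smaller.

**Theorem 3.2.** *For every Eulerian graph with N edges, every γ ∈ (0,1) and every j ≥ 1,*

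$$\sigma_j(G-G^*)\le 3N/j .$$

The directed cycle shows that the order N/j cannot be improved. The proof averages over partitions of the edges into circuits. Its first step is related to the BEST theorem and to expected characteristic polynomials of random permutations [Hall et al., 2018]. Skew-symmetric matrices have also been used to describe and sample Euler tours [Bouchet, 1987; Anari, 2026].

*Proof.* Let P̂ be the N × N matrix of the walk on edges, which moves from e to a uniformly random edge leaving the head of e. Give the edges the uniform measure. The map (Jf)(e) = f(head e) is an isometry because the graph is Eulerian, and P̂J = JP. Hence G = J\*(I − γP̂)⁻¹J. Writing S(Z) = Z⁻¹ − (Z⁻¹)ᵀ, it suffices to bound the singular values of Ŝ = S(I − γP̂).

*Averaging minors.* Independently at each state, choose a uniformly random bijection from incoming to outgoing edges. Let R be the resulting permutation matrix, so that 𝔼R = P̂. We claim that every minor of P̂ is the expectation of the same minor of R.

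If two rows of the minor are edges with the same head, these rows of P̂ are equal, and exchanging them preserves the distribution of R. Both sides then vanish. Otherwise the rows are independent, and multilinearity proves the claim. By expansion, every minor of I − γP̂ is likewise the expectation of the same minor of I − γR.

*Averaging Pfaffians.* For a set F of 2h edges, define

$$\Phi_F(Z)=\det Z\cdot\operatorname{Pf}\,S(Z)[F,F].$$

This is a linear combination of minors of Z, with coefficients independent of Z. Indeed, for any matrix Γ, expanding the h-th exterior power of Σ_i e_i ∧ (Σ_j Γ_{ij}e_j) gives

$$\operatorname{Pf}\,(\Gamma-\Gamma^{\mathsf T})[F,F]=\sum_{F'\subset F,\ |F'|=h}\pm\det\Gamma[F',F\setminus F'],$$

with signs that depend only on the index sets. For Γ = Z⁻¹, Jacobi's identity turns each term, multiplied by det Z, into a signed minor of Z.

It follows that Φ_F(I − γP̂) = 𝔼Φ_F(I − γR). Moreover, det(I − γR) = ∏(1 − γ^ℓ) > 0, where ℓ runs over the cycle lengths of R. Reweight the distribution of R by det(I − γR)/det(I − γP̂). This gives a probability distribution under which each principal Pfaffian of Ŝ is the mean of the same Pfaffian of S(I − γR).

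For real skew-symmetric S and t > 0, we have det(I + tS) = Σ_F t^{|F|}(Pf S[F,F])². Jensen's inequality therefore gives

$$\det(I+t\hat S)\le\max_R\det\bigl(I+tS(I-\gamma R)\bigr).$$

*Evaluating one permutation.* A cycle of length ℓ contributes to S(I − γR) the eigenvalues 2i Im(1 − γe^{iθ})⁻¹, for θ = 2πa/ℓ. They vanish at θ = 0 and θ = π. The others form conjugate pairs of modulus at most |cot(θ/2)|, since |1 − γe^{iθ}|² ≥ 2γ(1 − cos θ). The cycle thus contributes to the determinant at most

$$\prod_{a\ge1}\Bigl(1+\frac{t^2\ell^2}{\pi^2a^2}\Bigr)=\frac{\sinh t\ell}{t\ell}\le e^{t\ell}.$$

Consequently ∏_i(1 + t²σ_i(Ŝ)²)^{1/2} = det(I + tŜ) ≤ e^{tN}. If σ_j(Ŝ) > 0, take t = 1/σ_j(Ŝ). The left side is then at least 2^{j/2}, so σ_j(Ŝ) ≤ 2N/(j ln 2) < 3N/j. □

We apply the theorem through the principal square root H = G^{1/2}. For the rest of this section the graph is Eulerian, vectors are complex, and s ≥ 2 is an integer.

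**Lemma 3.3.** *An orthonormal family of vectors x with |Im⟨x, Hx⟩| ≥ √s/2 has at most 64N/s members.*

*Proof.* Let W_τ = τ(G + τI)⁻¹ for τ > 0. Since G + G\* is positive semidefinite, ‖W_τ‖ ≤ 1. We have

$$H=\frac1\pi\int_0^\infty(I-W_\tau)\,\tau^{-1/2}\,d\tau,\qquad -\operatorname{Im}W_\tau=\tau^{-1}W_\tau(\operatorname{Im}G)W_\tau^* .$$

Theorem 3.2 gives σ_j(Im W_τ) ≤ min{1, 3N/(2jτ)}. The sum of the K largest singular values is a norm, so integration yields

$$\sum_{j\le K}\sigma_j(\operatorname{Im}H)\le\frac4\pi\sum_{j\le K}\sqrt{\frac{3N}{2j}}\le4\sqrt{NK}.$$

By Ky Fan's inequality, a family of size K satisfies K√s/2 ≤ 4√(NK). □

### 3.3 Polynomials

Define the region

$$\Lambda_s=\{\lambda\in\mathbb C:\ |1-\lambda|\le1,\ \ |\operatorname{Im}\lambda|\le2\sqrt s\,|\lambda|^{3/2}\}.$$

It has a cusp at zero. The next lemma shows that Λ_s controls polynomials in A up to a small rank, whether or not A is diagonalizable.

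**Lemma 3.4.** *For every polynomial ψ, at most 320N/s singular values of ψ(A) exceed 5 max_{Λ_s}|ψ|.*

*Proof.* Put β = √s and K = 64N/s. Let Y be the sum of the generalized eigenspaces of H for eigenvalues h with |Im h| < β. It is invariant under P. Take a Schur basis for H that begins with a basis of Y. Lemma 3.3, applied to the remaining vectors, shows that Y has codimension at most K.

*A second norm.* Restrict all operators to Y, and define the Lyapunov norm

$$\|x\|_\circ^2=2\beta\int_{-\infty}^{\infty}e^{-2\beta|t|}\|e^{itH}x\|^2\,dt=\langle x,(X_++X_-)x\rangle,$$

where the positive definite operators X_± correspond to the two half-lines. With B_± = ±iH − βI, they satisfy B_±\*X_± + X_±B_± = −2βI. Evaluating this identity on a unit eigenvector x of X_± with eigenvalue ξ gives

$$|1/\xi-1|=|\operatorname{Im}\langle x,Hx\rangle|/\beta .$$

By Lemma 3.3, each of X_± has at most K eigenvalues outside [2/3, 2]. Hence ‖x‖ ≤ ‖x‖_∘ ≤ 2‖x‖ on a subspace Y′ of codimension at most 2K in Y.

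*The numerical range.* Let Ω be the numerical range of H in the new inner product. Shifting the integral shows that ‖e^{itH}‖_∘ ≤ e^{β|t|}. Differentiating at zero gives |Im h| ≤ β on Ω.

Since P commutes with H, we also have ‖γP‖_∘ ≤ γ. Now H = f(γP) for f(z) = (1 − z)^{−1/2}, which maps the open unit disc onto the convex set {h : Re h > 0, Re h² > 1/2}. For γ < ρ < 1, Poisson's formula expresses f(γP) as the average over |z| = ρ of f(z) times the Hermitian part of (zI + γP)(zI − γP)⁻¹. These Hermitian parts are positive and average to I. So Ω lies in that convex set.

Thus, for h ∈ Ω, the point λ = h⁻² satisfies |1 − λ| < 1 and |Im λ| ≤ 2β|h|⁻³. That is, λ ∈ Λ_s.

*Conclusion.* The theorem of Crouzeix and Palencia [2017] states that ‖g(M)‖ ≤ (1 + √2) max|g| for any matrix M on a Hilbert space. Here the maximum is over the numerical range of M, and g is analytic near that range. Applied to g(h) = ψ(h⁻²), it gives

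$$\|\psi(A)\|_\circ\le(1+\sqrt2)\max_{\Lambda_s}|\psi|.$$

Therefore ‖ψ(A)x‖ ≤ 5 max_{Λ_s}|ψ|·‖x‖ whenever both x and ψ(A)x lie in Y′. Such x form a subspace of codimension at most 5K in the whole space. □

**Lemma 3.5.** *There are absolute constants a and s₀ with the following property. For all integers s ≥ s₀ and t ≥ 1, some p ∈ 𝒫_{(a+1)st} satisfies |λp(λ)| ≤ 8/(st²) on Λ_s.*

*Proof.* Let

$$y(\lambda)=\frac1s\sum_{j=0}^{s-1}(1-\lambda)^j,\qquad u=\frac{(s-1)\lambda}2 .$$

For λ ∈ Λ_s, write y = cos(α + iη) with α real and η ≥ 0. Since 1 ≥ |y|² = cos²α + sinh²η, we have η ≤ 1. We show that for an absolute integer a,

$$|y|^a e^{\eta}\le1 . \tag{3.1}$$

This is immediate at λ = 0. Taylor's formula in the disc |1 − λ| ≤ 1 gives |y − 1 + u| ≤ |u|². The definition of Λ_s gives Re u ≥ 0 and |Im u| ≤ 4|u|^{3/2}. So for 0 < |u| ≤ 1/400,

$$|y|\le1-|u|+9|u|^{3/2}\le1-|u|/2,\qquad|\operatorname{Im}y|\le5|u|^{3/2}.$$

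Also |Im y| = |sin α| sinh η ≥ η√(1 − |y|²). Hence η ≤ 8|u|, and (3.1) holds for any a ≥ 16.

For |u| > 1/400 it suffices to bound |y| away from one. If s|λ| ≥ 4, then |y| = |1 − (1 − λ)^s|/(s|λ|) ≤ 1/2. Otherwise w = sλ lies in the compact set {Re w ≥ 0, 1/200 ≤ |w| ≤ 4}. On this set, y converges uniformly to ∫₀¹e^{−wx}dx as s → ∞. The limit is continuous and has modulus less than one. This proves (3.1) for suitable a and s₀.

Let C_t be the Chebyshev polynomial of the first kind, and set ψ = y^{at}(1 − C_t(y)). Since |C_t(y)| ≤ e^{tη}, inequality (3.1) gives |ψ| ≤ 2 on Λ_s. Finally, ψ(0) = 0 and ψ′(0) = t²(s − 1)/2 ≥ st²/4. The polynomial p(λ) = ψ(λ)/(λψ′(0)) has the required properties. □

## 4 Approximation Bounds

We now turn these estimates into bases.

**Theorem 4.1.** *Consider a strongly connected graph with N ≥ 2 edges, any γ ∈ (0,1), and any ε ∈ (0,1/2]. There is an ε-accurate basis of size*

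1. *O(N^{1/2} log(1/ε)) if the graph is undirected;*
2. *O(N^{3/5} log(1/ε)) if it is Eulerian;*
3. *O((N/log N) log(1/ε)) in general.*

*The constants are absolute. In the first case, U can be spanned by at most 1 + √N top eigenvectors of P.*

*Proof.* In the undirected case, A is self-adjoint. By Lemma 3.1 with s = √N, all but κ of its eigenvalues lie in [1/(2N), 2]. Put the exceptional eigenvectors in U. A scaled Chebyshev polynomial of degree O(√N log(1/ε)) equals one at zero and has modulus at most ε on that interval. This gives (2.1).

In the other cases we may assume that N is large, since U can always be the whole space. It suffices to find p ∈ 𝒫_m with σ_{k+1}(p(A)) ≤ 1/2, where k + m = O(N^{3/5}) or O(N/log N), respectively. Indeed, for j = ⌈log₂(1/ε)⌉ we then have σ_{jk+1}(p(A)^j) ≤ ε. The top jk left singular vectors of p(A)^j, together with jm Krylov vectors, satisfy (2.1).

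In the Eulerian case, take p from Lemma 3.5 with s = ⌈N^{2/5}⌉ and t = ⌈13√s⌉. Write p(A) = G·Ap(A), and apply Lemma 3.1 to the first factor and Lemma 3.4 to the second. For k = κ + ⌊320N/s⌋,

$$\sigma_{k+1}(p(A))\le2s^2\cdot\frac{40}{st^2}\le\frac12 .$$

Both k = O(N/s) and deg p = O(s^{3/2}) are O(N^{3/5}).

In the general case, let Q = I − A/2 = (I + γP)/2. For real f we have ‖Qf‖² ≤ ‖f‖² − ⟨f, Af⟩/2. Thus ‖Q‖ ≤ 1, and Lemma 3.1 gives σ_i(Q) ≤ e^{−1/(4T)} for i > κ. Horn's inequality for products of singular values yields

$$\sigma_{2\kappa}(Q^m)^{2\kappa}\le\prod_{i\le2\kappa}\sigma_i(Q)^m\le e^{-m\kappa/(4T)} .$$

So p(λ) = (1 − λ/2)^m works with m = ⌈8T⌉ and k = 2κ. Taking s = (log₂N)/2 gives k = O(N/log N) and m = O(√N log²N). □

On Eulerian graphs, the last argument alone would give O(N^{2/3}). Theorem 3.2 is what reduces the degree from s² to s^{3/2}.

## 5 Examples

In this section we construct graphs that match each of the three bounds, and a graph on which eigenvectors fail.

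**Theorem 5.1.** *Fix ε ∈ (0,1). There is c > 0 such that, for all large N, there are strongly connected graphs with at most N edges and out-degree at most four on which every ε-accurate basis has size at least*

1. *cN^{1/2}, for an undirected graph and every γ ∈ [1 − 1/N, 1);*
2. *cN^{3/5}, for an Eulerian graph and every γ ∈ [1 − 1/N, 1);*
3. *cN/log N, for a directed graph and every γ ∈ [1 − N^{−64}, 1).*

### 5.1 Reduction to One Polynomial

In (2.1), the polynomial may depend on v. Such dependence can help even without augmentation [Toh, 1997]. The next lemma removes it. It is a quantitative relative of the fact that locally linearly dependent operators have a combination of low rank [Brešar and Šemrl, 1999].

We use the Gaussian waist theorem [Gromov, 2003; Klartag, 2017, Theorem 1.1]. It states that every continuous map ℝ^d → ℝ^m, with 1 ≤ m ≤ d, has a fiber with the following property. For every ρ > 0, the standard Gaussian measure of its ρ-neighborhood is at least that of the centered ball of radius ρ in ℝ^m.

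**Lemma 5.2.** *For ε, η ∈ (0,1) there is a constant c₁ = c₁(ε,η) with the following property. Suppose that (U, m) is ε-accurate, and let D ≥ c₁(k + m) be an integer. For every real matrix B with n rows, there is p ∈ 𝒫_D such that p(A)B is within Frobenius distance η‖B‖_F of a matrix of rank at most D.*

*Proof.* We may assume that m ≥ 1, that ‖B‖_F = 1, and, after adding zero columns, that B has at least m columns. Put δ = (1 − ε)/6 and J = ⌈16m/δ²⌉. Let B₁ be B with its J largest singular components removed, so that ‖B₁‖ ≤ J^{−1/2}. Let Π be the orthogonal projection onto U^⊥.

By (2.1), for each vector g some p_g ∈ 𝒫_m satisfies

$$\|\Pi p_g(A)B_1g\|<\varepsilon\|B_1g\|+\delta . \tag{5.1}$$

This condition is open in g and convex in the polynomial. A partition of unity therefore lets us choose g ↦ p_g continuous. Since 𝒫_m is an affine space of dimension m, the waist theorem applies. It gives a polynomial p such that a standard Gaussian g is, with probability at least 3/4, within 2√m of some g′ with p_{g′} = p.

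Let M = Πp(A)B₁. Obtain M′ from M by lowering its J largest singular values to σ_J(M), and put b = ‖M′‖_F. Then ‖M′‖ ≤ b/√J, and ‖M′x‖ ≤ ‖Mx‖ for all x.

The variances of ‖M′g‖² and ‖B₁g‖² are at most 2b⁴/J and 2/J. By Chebyshev's inequality, each of the bounds ‖M′g‖ ≥ (1 − δ)b and ‖B₁g‖ ≤ 1 + δ fails with probability at most 1/8. Choose g for which all three events hold. Since 2√(m/J) ≤ δ, inequality (5.1) at g′ gives

$$(1-\delta)b\le\|Mg'\|+\delta b\le\varepsilon(1+2\delta)+\delta+\delta b .$$

Hence b ≤ θ, where θ = (1 − 3δ)/(1 − 2δ) < 1. Also, p(A)B − M′ has rank at most k + 2J.

Repeat the argument with M′ in place of B, and multiply the polynomials. After j rounds, the degree is at most jm, the rank is at most j(k + 2J), and the error is at most θ^j. Choose j with θ^j ≤ η. □

To prove a lower bound of D/c₁ on the size, it now suffices to exhibit B for which the conclusion of the lemma fails.

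### 5.2 A Ring with Corridors

*Proof of Theorem 5.1, parts 1 and 2.* Take a ring of L = Ks states. At each of K consecutive states, attach two *corridors*, each an undirected path with s new states. We use the following parameters.

- For part 1, the ring is undirected, K = s, and D = ⌊s/3⌋.
- For part 2, the ring is a directed cycle, K = ⌈s^{3/2}⌉, and D = ⌊s^{3/2}/16⌋.

There are at most 6Ks edges. Choose the largest s with 6Ks ≤ N. Then D has order N^{1/2} or N^{3/5}, respectively. In both cases D ≤ K/2 and 1 − γ ≤ 1/(2s²).

Let τ be the time at which a walk in a corridor reaches the ring. For a start at depth j, put h(j) = 𝔼_jγ^τ. Since 𝔼_jτ = j(2s − j) ≤ s², we have 1/2 ≤ h ≤ 1. Let v_i equal h on one corridor of the i-th pair, −h on the other, and zero elsewhere. Such antisymmetric functions remain supported on their pair under P, which acts on them as the walk killed at time τ.

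Let B₁ have as columns the unit-norm indicators of the ring states, divided by √L. Let B₂ have columns v_i/(√K‖v_i‖). Suppose that the conclusion of Lemma 5.2 holds for B = [B₁ B₂] and η = 1/12. Then, for one p ∈ 𝒫_D,

$$p(A)B_1\text{ and }p(A)B_2\text{ are each at Frobenius distance less than }1/8\text{ from rank at most }D. \tag{5.2}$$

Write p(A) = Σ_{t≤D} a_t(γP)^t, where Σa_t = 1.

*The corridors.* On the positive corridor, the Markov property gives (γP)^t v_i(j) = 𝔼_j[γ^τ; τ > t]. Therefore

$$|p(A)v_i(j)-h(j)|\le\Pr\nolimits_j(\tau\le D)\sum_t|a_t| . \tag{5.3}$$

We will show that the right side is at most 1/4 for j ≥ s/2. These depths carry at least half of the corridor's stationary mass, so it will follow that ‖p(A)v_i‖² ≥ ‖v_i‖²/32. The K columns of p(A)B₂ are orthogonal. Its squared distance from rank D is then at least (K − D)/(32K) ≥ 1/64, contradicting (5.2).

In part 1, D < s/2, so the probability in (5.3) is zero and we are done. In part 2, view the corridor walk as a folded simple random walk on {0, …, 2s}. The maximal Hoeffding inequality bounds the probability by 2e^{−s²/(8D)}. It remains to bound the coefficients.

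*The directed ring.* Let q(z) = Σa_tγ^t z^t. In the basis of unit-norm indicators, consider the submatrix of p(A) indexed by the ring. It agrees with q applied to the cyclic shift in every row from which no attachment state is reached within D steps. At most K + D rows are exceptional. By (5.2), this circulant has at most K + 2D singular values above √L. Equivalently, |q| > √L at no more than K + 2D of the L-th roots of unity.

The subset of the unit circle on which |q| > √L consists of at most D arcs, since |q|² is a trigonometric polynomial of degree at most D. An arc containing b of the roots has length at most 2π(b + 1)/L. The total length is thus at most 2π(K + 3D)/L ≤ 5π/s.

We apply the Remez inequality of Tikhonov and Yuditskii [2020]. It states that a polynomial of degree at most D, bounded by one on the unit circle outside a set of length α < 2π, is bounded by C_D(sec(α/4)) on the whole circle. For α ≤ π, this is at most e^{Dα/2}. Hence |q| ≤ √L e^{8D/s} on the circle.

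Cauchy's estimate and γ^D ≥ 1/2 give |a_t| ≤ 2√L e^{8D/s}. The right side of (5.3) is therefore at most

$$4(D+1)\sqrt L\,\exp\Bigl(\frac{8D}s-\frac{s^2}{8D}\Bigr)\le4(D+1)\sqrt L\,e^{-\sqrt s},$$

which is below 1/4 for large s. □

### 5.3 A Ring with Traps

Without the Eulerian condition, O(log N) edges can produce an eigenvalue prescribed to polynomial precision. We place such eigenvalues at many scales.

*Proof of Theorem 5.1, part 3.* Let J be a large integer, M = 2^J and ℓ = 64J. Assume 1 − γ ≤ 2^{−ℓ}.

*Traps.* A trap with parameter b ∈ {1, …, 2^{ℓ−1}} starts at an entry state and reads ℓ fair bits, one per step, most significant first. If the resulting integer is at least b, the last step returns to the entry. Otherwise it leaves the trap. The comparison needs at most three states per level, each with two outgoing edges. We keep only the reachable states.

Attach two identical traps to a state of a directed ring. That state has an edge to each entry, and both traps exit to it. Put μ = (1 − b2^{−ℓ})^{1/ℓ}. At a state of level i ∈ {0, …, ℓ − 1}, let f be μ^i times the probability that the current round ends at the entry. Use opposite signs on the two traps and zero elsewhere. Then Pf = μf, so A has the eigenvalue

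$$\lambda_b=1-\gamma(1-b2^{-\ell})^{1/\ell}.$$

These numbers start at or below 2^{1−ℓ}, increase in steps of at most 2^{−ℓ}, and end at or above 1/(2ℓ). Every subinterval of (0, 1/(2ℓ)] of length at least 2^{2−ℓ} therefore contains one.

*The graph.* For J < j ≤ 5J, put ρ_j = e^{−8j}, and divide the *scale* (ρ_j/2, ρ_j] into M equal half-open *cells*. Each cell lies in (0, 1/(2ℓ)] and has length at least 2^{2−ℓ}. For each cell, take one ring state and a pair of traps whose eigenvalue lies in that cell.

The graph has O(J²2^J) edges and more than 2^J edges. Choose J maximal so that this upper bound is at most N. Then D = ⌊JM/12⌋ has order N/log N, and N^{−64} ≤ 2^{−ℓ}.

Let B have the 4JM normalized eigenvectors as columns. They have disjoint supports. Put ζ = e^{−6}, and suppose that the conclusion of Lemma 5.2 holds with η = ζ/4. The singular values of p(A)B are the values of |p| at the chosen eigenvalues. Hence at most D + JM/4 of those values exceed ζ.

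Call a cell *bad* if |p| > ζ somewhere in it. A bad cell contains one of those exceptional eigenvalues or a root of p² − ζ². So there are at most 3D + JM/4 ≤ JM/2 bad cells. Consequently, at least 3J scales have at most M/2 bad cells. Call these scales *good*. At a good scale ρ, we have |p| ≤ ζ on a subset of [0, ρ] of measure at least ρ/4.

*Descending the scales.* We need an interpolation bound. Suppose that a polynomial g of degree at most d, with d ≥ 1, satisfies |g| ≤ 1 on a closed subset of [0, ρ] of measure at least ρ/4. That subset contains d + 1 points with consecutive gaps at least ρ/(4d). Lagrange interpolation gives

$$\max_{|z|\le\rho}|g(z)|\le\sum_{i=0}^d\frac{(8d)^d}{i!\,(d-i)!}=\frac{(16d)^d}{d!}\le e^{4d}. \tag{5.4}$$

The final bound also holds for d = 0.

Let E(ρ) = max{0, ln max_{|z|≤ρ}|p(z)/ζ|}. At the largest good scale, (5.4) gives E ≤ 4D. Now let ρ < ρ′ be consecutive good scales, so that ρ/ρ′ ≤ e^{−8}. Let g be the Taylor polynomial of p/ζ at zero of degree d = ⌊E(ρ′)/8⌋. On |z| ≤ ρ, Cauchy's estimate gives

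$$|p/\zeta-g|\le\frac{e^{E(\rho')-8(d+1)}}{1-e^{-8}}\le2 .$$

Applying (5.4) to g/3, we obtain |p/ζ| ≤ 2 + 3e^{4d} on this disc. Thus E(ρ) ≤ E(ρ′)/2 + 2.

At the smallest good scale, it follows that E ≤ 4 + 4D·2^{1−3J} ≤ 5. This contradicts p(0)/ζ = e⁶. □

### 5.4 A Graph on Which Eigenvectors Fail

The next example allows the eigenvectors to be chosen after the reward is known. It therefore also covers the weighted spectral method of [Petrik, 2007].

**Theorem 5.3.** *For every N = 12ℓ with integer ℓ ≥ 1, there is an Eulerian graph with N edges and degree three whose transition matrix has distinct eigenvalues and the following property. For each γ ∈ [1 − 1/N, 1), there is a nonzero reward r such that, for every real P-invariant subspace U of dimension k and every ṽ ∈ U + 𝒦_m(r),*

$$\|v-\tilde v\|^2\ge\Bigl(1-\frac{816(k+m)}N\Bigr)\|v\|^2 .$$

*Proof.* The states are (i, ±), with i taken modulo 2ℓ. Each state has three edges, all of which increase i by one. For 0 ≤ i < ℓ, all three keep the sign. For ℓ ≤ i < 2ℓ, two keep it and one changes it.

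On functions even in the sign, P is a cyclic shift. On odd functions, it is a weighted cyclic shift with characteristic polynomial z^{2ℓ} − 3^{−ℓ}. All eigenvalues are distinct, so U is the orthogonal sum of its even and odd parts. Let μ₁, …, μ_d be the eigenvalues of P on the odd part of U. They have modulus 3^{−1/2}, they are closed under conjugation, and d ≤ k. Define

$$q(z)=\Bigl(\frac{1+z}2\Bigr)^{16d}\prod_{j=1}^d\frac{z-\mu_j}{1-\mu_j}.$$

At z = e^{iθ}, the logarithm of the modulus of the product over j is even in θ and vanishes at zero. Its second derivative is at most Σ|μ_j|/(1 − |μ_j|)² ≤ 4d. So this logarithm is at most 2dθ². Since cos(θ/2) ≤ e^{−θ²/8} for |θ| ≤ π, we have |q| ≤ 1 on the unit circle.

Von Neumann's inequality gives ‖q(P)‖ ≤ 1. Furthermore, q(P) annihilates the odd part of U, and q(1/γ) ≥ 1.

Let v(i, ±) = ±γ^{−i} for 0 ≤ i < ℓ, let v be zero elsewhere, and put r = Av. For p ∈ 𝒫_m, the vector p(A)v is odd. Hence

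$$\operatorname{dist}(p(A)v,U)\ge\|q(P)p(A)v\| .$$

At positions 0 ≤ i < ℓ − m − 17k, the vector on the right equals q(1/γ)v. Since 1 ≤ |v| ≤ 2 on its support, the remaining positions carry at most a fraction 4(m + 17k)/ℓ ≤ 816(k + m)/N of ‖v‖². □

Since n ≤ N Krylov vectors always give the exact value function, Theorem 5.3 completes the table in Section 1.

## 6 Discussion

The results give a worst-case rule for dividing the basis at fixed accuracy. On undirected graphs, it is optimal up to constants to use about √N eigenvectors and √N Krylov vectors. On Eulerian graphs, the corresponding choice is about N^{3/5} vectors of each kind, with singular vectors replacing eigenvectors. On general directed graphs, no fixed subspace can guarantee more than a logarithmic saving over N.

The bounds concern the total size of the basis. We do not count the cost of computing U, and we have not shown that the factor log(1/ε) in Theorem 4.1 is necessary. The lower bounds require discounts close to one. This is unavoidable, because m Krylov vectors alone give relative error at most γ^m.

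The restriction to unweighted graphs enters through the edge count. A chain with rational transition probabilities can be represented with parallel edges, and the upper bounds then apply with the resulting N. It would be useful to find a measure of size that gives sharp bounds for general weighted chains, and to determine the corresponding exponents in the max norm.
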